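# Potentials, variational stability, or spurious attractors: dual averaging in regular continuous games with payoff-irrelevant signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convergence guarantees for dual averaging in continuous games typically assume a potential or a variationally stable equilibrium. We prove a converse. Consider a smooth game with at least two players, compact convex action sets, and a regular interior equilibrium (nondegenerate, irreducible, and satisfying a weak local stability condition). Let the players condition their actions on a finite, payoff-irrelevant public signal. Then continuous-time dual averaging is free of spurious attractors, for all signal distributions and all regularizers, if and only if the game has a weighted potential or the equilibrium satisfies a weighted, non-strict form of variational stability. In every other such game, a suitable signal and suitable smooth regularizers trap an open set of trajectories away from all Nash equilibria. With high probability, the trap survives Brownian feedback noise under the vanishing sensitivity $(t+t_0)^{-\beta}$, for $0<\beta<1$ and large $t_0$. As a consequence, in regular games, weighted variational stability with quadratic growth is necessary and sufficient for global convergence that holds for all signals and regularizers and persists under small payoff perturbations fixing the equilibrium.**

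## I. Introduction

Dual averaging [2] is a standard way for an agent to adjust a continuous decision in real time. The agent accumulates its payoff gradients in a score and converts the score into an action by means of a regularizer. When several agents do this at once, convergence to equilibrium is usually derived from one of two hypotheses. The first is that the game has a *potential* [3]. The second is that it has a *variationally stable* equilibrium [4], as strictly monotone games do [5]. Under the second hypothesis, Mertikopoulos and Staudigl [1] proved that the continuous-time dynamics converge globally, and that a vanishing sensitivity parameter preserves ergodic convergence under Brownian noise.

The two hypotheses share two features. They do not involve the regularizers, which the agents choose privately. They are also inherited when the same game is played in several *contexts*, such as parallel channels, separate markets, or the values of a public signal. This remains true when a regularizer couples the contexts, so that experience in one context affects behavior in another.

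Other familiar hypotheses, including contracting best responses and dominance solvability, also have both features. This leads to the question studied here: *apart from a potential and variational stability, is there any property of a game that keeps dual averaging from being trapped away from equilibrium, whatever the regularizers and the contexts?*

### A. Outline of results

For smooth games with a regular interior equilibrium, as defined in Section II, the answer is no. In Section III we show that spurious attractors are absent for all contexts and regularizers exactly when the game has a weighted potential or its equilibrium is *neutrally stable*. The latter is variational stability with player weights and a weak inequality. In all other regular games we construct a spurious attractor, along which play in one context approximately retraces any prescribed smooth interior path. Trapping also occurs under exponential weights on a fine grid of context-dependent actions, for an open set of initial weights.

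In Section IV we show that the trap withstands noise and a vanishing sensitivity. We then deduce a converse to the convergence theorems of [1]. The contexts and regularizers in these results are built for the given game, and we do not bound the number of contexts. An example shows that the dichotomy is false without them.

### B. Related work

Variational stability is presented in [1], [4] as the counterpart of evolutionary stability for continuous games. In single-population matrix games, evolutionary stability has a dynamic characterization: it is equivalent to stability of the mean strategy under replicator dynamics with arbitrary finite menus of mixed strategies [6], [7]. Our results give a global characterization in this spirit for nonlinear $N$-player games, where potentials appear as a second alternative.

Impossibility theorems [8]–[10] exhibit particular games in which whole classes of dynamics fail. Likewise, the spurious attractors of [11] and the complex dynamics of [12] are obtained by choosing the game. Here the game is given, and the conclusion covers every regular game outside two explicit classes. Convergence beyond variational stability for particular games and regularizers, as studied in [13], is compatible with this.

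The closest methodological precedent is due to Kharitenko and Scherer [14]. They show that the O'Shea–Zames–Falb test for a linear plant in feedback with a slope-restricted nonlinearity becomes exact when the plant is replicated. Without replication it is not exact [15]. We borrow their idea of combining replication, duality and convex interpolation; related constructions of periodic orbits appear in [16], [17]. In our problem the plant is nonlinear, each player has a separate nonlinearity, and the orbit must attract. The main new steps are to show that the only dual obstructions are potentials and neutral stability, and to stabilize the orbit. We also use smooth convex interpolation [18], [19] and diagonal stabilization of matrices [20], [21].

## II. Preliminaries

A game $\mathcal G$ has players $i=1,\dots,N$, with $N\ge2$. Player $i$ chooses $x_i$ in a compact convex set $\mathcal X_i\subset\mathbb R^{n_i}$ with nonempty interior. The payoff $u_i$ is $C^\infty$ near $\mathcal X=\prod_i\mathcal X_i$. We write $v_i=\nabla_{x_i}u_i$ and $v=(v_i)_i$.

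**Definition 1.** Let $x^*\in\operatorname{int}\mathcal X$ satisfy $v(x^*)=0$, and let $J=Dv(x^*)$ have blocks $J_{ij}=D_{x_j}v_i(x^*)$. We call $x^*$ a *regular equilibrium*, and $\mathcal G$ a *regular game*, if:

- **(R1)** $J$ is invertible and each $J_{ii}$ is negative definite.
- **(R2)** For every nonempty proper set of players, $J_{ij}\ne0$ for some $i$ in the set and some $j$ outside it.
- **(R3)** For some ordering of the coordinates, all leading principal minors of $-J$ are positive.

By (R1), $x^*$ is a local Nash equilibrium, and it is a Nash equilibrium if the game is concave. Condition (R2) says that no group of players is locally independent of the rest. Condition (R3) only excludes equilibria that already fail a local test:

**Proposition 1.** *If (R1) holds and (R3) fails, then $JD$ has an eigenvalue with positive real part for some positive diagonal matrix $D$. Thus $x^*$ is linearly unstable under gradient ascent with suitable coordinatewise step sizes.*

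**Definition 2.** The game has a *weighted potential* if $\kappa_iv_i=\nabla_{x_i}\Phi$ on $\mathcal X$ for some function $\Phi$ and weights $\kappa_i>0$. The point $x^*$ is *neutrally stable* if, for some weights $\lambda_i>0$,
$$\sum_i\lambda_i\langle v_i(x),x_i-x_i^*\rangle\le0\qquad\text{for all }x\in\mathcal X.\tag{1}$$
It is *strongly stable* if (1) holds with right-hand side $-c\|x-x^*\|^2$ for some $c>0$.

Variational stability in the sense of [1] is (1) with unit weights and strict inequality for $x\neq x^*$.

**Definition 3.** Given probabilities $w_1,\dots,w_k>0$, the *extension* $\mathcal G^w$ is the game in which player $i$ chooses $(x_i^1,\dots,x_i^k)\in\mathcal X_i^k$ and receives $\sum_lw_lu_i(x^l)$. The indices $l$ are called *contexts*.

Thus a public signal with law $w$ is observed before $\mathcal G$ is played. A profile is a Nash equilibrium of $\mathcal G^w$ exactly when every $x^l$ is a Nash equilibrium of $\mathcal G$. We give the extension the inner products $\sum_lw_l\langle x_i^l,y_i^l\rangle$. Its gradient field is then $(v(x^l))_l$, which we again denote by $v$. We also write $x^*$ for $(x^*,\dots,x^*)$. All properties in Definition 2 pass to extensions.

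**Example 1** (Strategic complements). Take five players with $\mathcal X_i=[-1,1]$ and
$$u_i(x)=-\tfrac12x_i^2+x_ib_i(x_{-i}),\qquad b_i(x_{-i})=\frac{0.9}{\theta}\log\Big(\frac14\sum_{j\ne i}e^{\theta x_j}\Big),\quad\theta>0.$$
The best response map $b$ is increasing and is a contraction in the sup norm. Hence this game and all its extensions are concave, supermodular and dominance solvable, with unique equilibrium $0$. The matrix $J$ is symmetric and negative definite, and $0$ is regular.

A weighted potential would need equal weights, which is impossible because $\partial_1b_2\ne\partial_2b_1$ at $(1,0,0,0,0)$. If (1) held, then by symmetry it would hold with unit weights. But at $x=(1,0.45,0.45,0.45,0.45)$ we have $\langle v(x),x\rangle\to0.215$ as $\theta\to\infty$. So for large $\theta$ there is neither a weighted potential nor neutral stability.

## III. Dual averaging with exact gradients

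### A. The dynamics

A *regularizer* is a continuous, strongly convex function $h_i$ on player $i$'s action set. Its conjugate and mirror map are
$$h_i^*(y_i)=\max_{x_i}\{\langle y_i,x_i\rangle-h_i(x_i)\},\qquad Q_i=\nabla h_i^* .$$
The map $Q_i$ is Lipschitz and returns the maximizer. Dual averaging is the system
$$\dot y_i=v_i(x),\qquad x_i=Q_i(y_i).\tag{DA}$$
Constant player-specific sensitivities are absorbed into the regularizers.

An *attractor* is a nonempty compact invariant set of scores $y$ that uniformly attracts one of its neighborhoods. It is *spurious* if it contains no rest point of (DA).

### B. The dichotomy

**Theorem 1.** *Let $x^*$ be a regular equilibrium of $\mathcal G$. The following are equivalent.*

*(a) $\mathcal G$ has a weighted potential, or $x^*$ is neutrally stable.*

*(b) In every extension of $\mathcal G$ and for all regularizers, (DA) has no spurious attractor.*

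Statement (b) is weaker than convergence of trajectories, which need not follow from neutral stability or from a potential alone (see [22] for the latter). We return to convergence in Theorem 4. The substance of Theorem 1 is the implication (b)⇒(a), which we prove in a stronger form.

**Theorem 2.** *Let $x^*$ be regular and suppose that (a) fails. Fix a smooth path $p:[0,1]\to\operatorname{int}\mathcal X$ and an accuracy $\epsilon>0$. There are an extension $\mathcal G^w$, $C^\infty$ regularizers, and a compact set $\mathcal C\subset\operatorname{int}\mathcal X^k$ on which $v$ does not vanish, with the following properties. For all initial scores in a neighborhood of $0$:*

1. *$y(t)$ approaches a fixed spurious attractor, and $x(t)\in\mathcal C$ for all $t\ge0$.*
2. *In one fixed context, play retraces $p$ to within $\epsilon$ infinitely often, with bounded gaps.*

The set $\mathcal C$ is at positive distance from all Nash equilibria. In Example 1, for instance, the learners forever choose profiles that do not survive iterated elimination of dominated actions.

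The effect of the special regularizers can be reproduced by an initial condition of a standard algorithm. Give each player a finite menu $\mathcal P_i\subset\mathcal X_i^k$ and consider exponential weights, that is, the replicator dynamics
$$\dot\pi_i(q)=\pi_i(q)\langle q-x_i,v_i(x)\rangle\quad(q\in\mathcal P_i),\qquad x_i=\sum_{q\in\mathcal P_i}\pi_i(q)\,q.\tag{EW}$$

**Corollary 1.** *In the extension of Theorem 2, let the menus be any sufficiently fine nets of the action sets. For a nonempty open set of initial weights, the profile $x(t)$ generated by (EW) stays bounded away from all Nash equilibria.*

Extensions cannot be omitted from Theorem 1.

**Example 2.** On $[-1,1]^2$, let $v_1=-x_1+4x_2$ and $v_2=-x_2-\phi(x_1)$, where $\phi(s)=s/4+4s^3$. The origin is regular. There is no weighted potential, since $J_{12}J_{21}<0$. Inequality (1) requires $\lambda_1/\lambda_2\le5/12$ at $(s,s)$ as $s\to0$, and $\lambda_1/\lambda_2\ge13/20$ at $(1,-1)$. So (a) fails.

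Nevertheless, with one context and arbitrary regularizers, the function
$$V(y)=\int_0^{y_1}\phi(Q_1(r))\,dr+4\int_0^{y_2}Q_2(r)\,dr$$
is bounded below and satisfies $\dot V=-x_1\phi(x_1)-4x_2^2$. Since $x(t)$ is Lipschitz, it converges to $0$.

The proof of Theorem 2, in Appendix A, has three stages. We start with a piece of trajectory containing an interval during which only one player's score moves. We close it into a periodic orbit by adding contexts, and a separation argument shows that only (a) could prevent this. Finally, we modify the regularizers so that this interval strongly damps every deviation from the orbit except a common time shift.

## IV. Learning with noisy feedback

Following [1], consider
$$dY_i=v_i(X)\,dt+\sigma_i(X,t)\,dW_i,\qquad X_i=Q_i(\eta(t)Y_i).\tag{SDA}$$
The $W_i$ are Wiener processes. The volatility matrices $\sigma_i$ are bounded, measurable, and Lipschitz in $X$. In variationally stable games, a suitably vanishing sensitivity $\eta(t)$ restores ergodic convergence. It does not remove the attractors of Theorem 2.

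**Theorem 3.** *Take the extension, regularizers and set $\mathcal C$ constructed for Theorem 2. Fix any volatility as above and any $\beta\in(0,1)$. If $Y(0)=0$ and $\eta(t)=(t+t_0)^{-\beta}$, then*
$$\mathbb P\big(X(t)\in\mathcal C\text{ for all }t\ge0\big)\to1\qquad\text{as }t_0\to\infty.$$

A potential can be destroyed by an arbitrarily small change of payoffs. This leaves variational stability as the only robust alternative. By a *perturbation* of $\mathcal G$ we mean a smooth game on the same action sets whose gradient field $\tilde v$ vanishes at $x^*$. Its size is $\|\tilde v-v\|_{C^1(\mathcal X)}$.

**Theorem 4.** *Let $x^*$ be a regular equilibrium of $\mathcal G$. The following are equivalent.*

*(i) $x^*$ is strongly stable.*

*(ii) In every extension of every sufficiently small perturbation of $\mathcal G$, and for all regularizers, every solution of (DA) satisfies $x(t)\to x^*$.*

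*(iii) In every extension of every sufficiently small perturbation of $\mathcal G$, and for all regularizers, volatilities and $t_0>0$, every solution of (SDA) with $\eta(t)=(t+t_0)^{-1/2}$ satisfies*
$$\frac1t\int_0^t\|X(s)-x^*\|^2\,ds\to0\qquad\text{a.s.}$$

*Proof:* Assume (i). A perturbation of size $\delta$ satisfies $\|\tilde v(x)-v(x)\|\le\delta\|x-x^*\|$, so strong stability passes to small perturbations and their extensions. Multiplying player $i$'s payoff, regularizer, score and noise by $\lambda_i$ leaves the actions unchanged, so we may take $\lambda_i=1$. For a variationally stable $x^*$, Theorem 1 of [1] states that (DA) converges to $x^*$. Theorem 2 of [1] gives $t^{-1}\int_0^t\langle v(X),x^*-X\rangle\,ds\to0$ a.s. for our schedule. These statements yield (ii) and (iii).

Now assume (ii) or (iii), and translate $x^*$ to $0$. Regularity persists under small perturbations. By Theorems 2 and 3, every sufficiently small perturbation therefore satisfies (a).

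Fix a nonzero smooth $\chi$ with compact support in $\operatorname{int}\mathcal X\setminus\{0\}$, and a small $\delta>0$. Let $\mathcal G_\theta$ be obtained by adding $\delta\|x_i\|^2/2$ to every $u_i$ and $\theta\chi$ to $u_1$. The weights of a potential for $\mathcal G_\theta$ satisfy $\kappa_iJ_{ij}=\kappa_jJ_{ji}^\top$ for $i\neq j$. By (R2), they are determined up to scale, independently of $\theta$.

If two values of $\theta$ gave weighted potential games, then $(\nabla_{x_1}\chi,0,\dots,0)$ would be a gradient. So $\nabla_{x_1}\chi$ would not depend on $x_{-1}$, and compact support would force $\chi=0$. Hence $0$ is neutrally stable in $\mathcal G_\theta$ along a sequence $\theta\to0$. Normalize the weights and pass to a limit $\lambda\ne0$. Then
$$\sum_i\lambda_i\langle v_i(x)+\delta x_i,x_i\rangle\le0\qquad\text{on }\mathcal X.$$
All $\lambda_i$ are positive by Lemma 1(i) below, applied to $\mathcal G_0$. This proves (i). ∎

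## V. Conclusions and perspectives

For regular games, any convergence criterion for dual averaging that applies to all regularizers and is inherited by extensions must imply a weighted potential or neutral stability. A theory that reaches beyond these classes must therefore restrict the regularizers, or use a feature such as low dimension that extensions do not preserve.

Three questions remain open. The first is quantitative: our argument bounds neither the number of contexts nor the distance of the attractor from equilibrium, and the context that follows $p$ may have small weight. The second is whether quadratic regularizers suffice. The third is to find the right statement for boundary equilibria, where scores can diverge while actions converge.

## Appendix A. Deterministic analysis

Throughout, $x^*=0$, and $c,C$ denote positive constants that may change from line to line.

### A. Proposition 1 and the direct implication

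*Proof of Proposition 1:* Suppose that every $JD$ has its spectrum in the closed left half-plane. Letting entries of $D$ tend to zero shows that the same holds for each principal submatrix $B$ of $J$. If $B$ is invertible, then $\det(-B)>0$. Since $\operatorname{tr}B<0$, some eigenvalue has negative real part, and so $\operatorname{tr}\big((-B)^{-1}\big)>0$. By Cramer's rule, $-B$ has a positive principal minor of order one less. Starting at $B=J$ and iterating gives (R3). ∎

*Proof of (a)⇒(b) in Theorem 1:* Let $\mathcal A$ be an attractor in some extension.

Under (1), the convex $C^1$ function $V(y)=\sum_i\lambda_ih_i^*(y_i)$ is nonincreasing along (DA). Let $\hat y$ minimize $V$ on $\mathcal A$. Every nearby $y$ is attracted to $\mathcal A$, so $V(y)\ge V(\hat y)$. Thus $\nabla V(\hat y)=0$, which means $Q(\hat y)=0$. So $\hat y$ is a rest point.

If there is a weighted potential, strong convexity gives, for almost every $t$,
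$$\frac d{dt}\Phi(x)=\sum_i\kappa_i\langle\dot y_i,\dot x_i\rangle\ge c\|\dot x\|^2 .$$
On the $\omega$-limit set of a trajectory in $\mathcal A$, the function $\Phi\circ Q$ is constant. Along any trajectory in that set, $x$ is therefore constant, and so is $\dot y$. Since $y$ is bounded, $\dot y=0$. ∎

The reverse implication follows from Theorem 2, which we now prove.

### B. Consequences of the failure of (a)

Let $v^{-1}$ be the local inverse of $v$ at $0$, and put
$$E(x)=\big(\langle x_i,v_i(x)\rangle\big)_i\in\mathbb R^N .$$
A compactly supported path $\gamma:\mathbb R\to\operatorname{int}\mathcal X$ is *balanced* if $\int v(\gamma)\,dt=0$. Any such path can be balanced by appending the excursion
$$t\mapsto v^{-1}\Big(-\chi(t)\int v(\gamma)\Big),\tag{2}$$
where $\chi\ge0$ is a sufficiently wide smooth bump of integral one. This excursion goes out and back along one curve, so it contributes nothing to line integrals.

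**Lemma 1.** *Let $0$ be regular.*

*(i) If (1) holds for some $\lambda\in\mathbb R^N\setminus\{0\}$, then all $\lambda_i>0$. Hence, if $0$ is not neutrally stable, $E(\operatorname{int}\mathcal X)$ generates $\mathbb R^N$ as a convex cone.*

*(ii) If there is no weighted potential, some smooth balanced path $\zeta$ satisfies*
$$\omega_i:=\int\langle\dot\zeta_i,v_i(\zeta)\rangle\,dt>0\qquad\text{for every }i.$$

*Proof:* (i) Expanding (1) at $0$ shows that the symmetric matrix with blocks $\lambda_iJ_{ij}+\lambda_jJ_{ji}^\top$ is negative semidefinite. Its diagonal blocks give $\lambda_i\ge0$. If $\lambda_j=0$, the $j$th diagonal block vanishes, and hence so does the whole block column. Thus $J_{ij}=0$ whenever $\lambda_i>0=\lambda_j$, and (R2) forces all weights to be positive. The last assertion follows because a convex cone other than $\mathbb R^N$ lies in a closed half-space.

(ii) The vectors $\big(\int\langle\dot\gamma_i,v_i(\gamma)\rangle dt\big)_i$ of smooth compactly supported paths form an additive group, by concatenation and reversal. Suppose that its span contains no strictly positive vector. By separation, the span is orthogonal to some nonzero $\kappa\ge0$. Then $(\kappa_iv_i)_i$ has zero integral around closed curves, so it is a gradient. In particular $\kappa_iJ_{ij}=\kappa_jJ_{ji}^\top$, and (R2) makes every $\kappa_i$ positive. This contradicts the hypothesis.

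So the span contains a strictly positive vector. Approximating its coefficients by rationals and clearing denominators gives one in the group. Balance the corresponding path by (2). ∎

From now on, (a) fails. Call $(x^1,\dots,x^m)\in(\operatorname{int}\mathcal X)^m$ *balanced* if $\sum_av(x^a)=0$. Associate with it the $N$-tuple $K$ of matrices
$$K_i(a,a')=\langle x_i^a,v_i(x^{a'})\rangle .$$
Each $K_i$ has zero row sums. Let $\mathcal K$ be the convex cone generated by these tuples.

**Lemma 2.** *For all large $m$, the trace vectors $(\operatorname{tr}K_i)_i$, $K\in\mathcal K$, fill $\mathbb R^N$. Moreover, $(\omega_i\alpha\beta^\top)_i\in\mathcal K$ whenever $\alpha,\beta\in\mathbb R^m$ both have coordinate sum zero.*

*Proof:* For large $m$, three given points can be completed to a balanced sequence by taking all remaining points equal to
$$v^{-1}\Big(-\frac{v(x^1)+v(x^2)+v(x^3)}{m-3}\Big).$$
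These points add $O(1/m)$ to the traces. By Lemma 1(i), there are finitely many points $x$ whose vectors $E(x)$ contain $0$ in the interior of their convex hull. Completing the triples $(x,0,0)$ proves the first assertion.

Next, $\mathcal K$ is a linear subspace. It is invariant under simultaneous permutations of rows and columns. The average of $K_i$ over all permutations is
$$\frac{\operatorname{tr}K_i}{m-1}\Big(\mathrm{Id}-\frac1m\mathbf 1\mathbf 1^\top\Big).$$
Given $K\in\mathcal K$, choose $K'\in\mathcal K$ with the opposite traces. The sum of all permutations of $K+K'$ is zero, which exhibits $-K$ as an element of $\mathcal K$. Being a subspace, $\mathcal K$ is closed.

Take $z\ne0$ supported on player $i$'s coordinates, and consider the balanced sequence $x^a=v^{-1}(\theta\alpha_aJz)$. As $\theta\to0$, the tuple $\theta^{-2}K$ tends to the tuple with $i$th entry $\langle z_i,J_{ii}z_i\rangle\alpha\alpha^\top$ and all other entries zero. Hence $\mathcal K$ contains every tuple of symmetric matrices with zero row sums.

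Finally, sum the permutations of the first three indices of a generator $K$, each with its sign. The result is $(\tau_i\Omega)_i$, where
$$\tau_i=\sum_{a\bmod3}\big\langle x_i^{a+1}-x_i^a,\ v_i(x^a)+v_i(x^{a+1})\big\rangle .$$
Here $\Omega(a+1,a)=-\Omega(a,a+1)=1$ on the first three indices, read cyclically, and all other entries vanish.

The number $\tau_i/2$ is the trapezoidal sum for the integral of $\langle v_i,dx_i\rangle$ around the triangle. The trapezoidal sum of a closed polygon is a sum of those of triangles. Approximating $\zeta$ by polygons shows that $\omega$ lies in the span of the vectors $\tau$, hence in the span of finitely many of them. For large $m$ we obtain $(\omega_i\Omega)_i\in\mathcal K$.

The permutations of $\Omega$ span the antisymmetric matrices with zero row sums. Splitting $\alpha\beta^\top$ into its symmetric and antisymmetric parts completes the proof. ∎

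Fix such an $m\ge8$.

### C. An initial piece of trajectory

For a path $\gamma$, define
$$B_i[\gamma](s,t)=\int_s^t\langle\gamma_i(r)-\gamma_i(s),v_i(\gamma(r))\rangle\,dr .$$
If $\dot y=v(\gamma)$ and $\gamma_i=\nabla G_i(y_i)$, this is the Bregman divergence
$$G_i(y_i(t))-G_i(y_i(s))-\langle\nabla G_i(y_i(s)),y_i(t)-y_i(s)\rangle .$$
When $G_i$ is convex with Lipschitz gradient, it is at least $c\|\gamma_i(t)-\gamma_i(s)\|^2$.

Let $e$ be the last coordinate vector in the ordering of (R3), and label its owner player 1.

**Lemma 3.** *There is a positive definite $H=\operatorname{diag}(H_1,\dots,H_N)$ with the following property. For small $\varepsilon>0$, let $x^\circ=v^{-1}(\varepsilon e)$ and solve*
$$\dot z=v(x^\circ+Hz),\qquad z(0)=0 .$$
*Then each component $z_j$ has a nonzero derivative of some order at $0$.*

*Proof:* We have $z^{(d+1)}(0)=\varepsilon(JH)^de+O(\varepsilon^2)$. So it suffices to find, for each $j$, some $d$ with $((JH)^de)_j\ne0$. For $j=1$ take $d=0$.

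For $j\ne1$, (R2) gives a chain $1=i_0,\dots,i_d=j$ with $J_{i_{r+1}i_r}\ne0$. Choose a shortest one. If $H_i=0$ off the chain, then
$$((JH)^de)_j=J_{i_di_{d-1}}H_{i_{d-1}}\cdots J_{i_1i_0}H_{i_0}e .$$
A symmetric matrix can send a given nonzero vector to any vector, so this expression is nonzero for some symmetric blocks. Thus $((JH)^de)_j$ is a nonzero polynomial in the symmetric blocks of $H$. A generic positive definite choice works for all $j$. ∎

Fix $\varepsilon$ so small that $J^\circ=Dv(x^\circ)$ also satisfies (R3), with the same ordering. By Taylor expansion, there is $\tau_0>0$ such that the following hold for $0<|\tau|\le\tau_0$:

- $x^\circ+Hz(\tau)\in\operatorname{int}\mathcal X$, and $\dot z_j(\tau)\ne0$ for all $j$.
- On each side of $0$, every $\|z_j(\tau)\|$ is strictly increasing in $|\tau|$.
- $\tau\langle H_1z_1(\tau),e\rangle>0$ and $\|z_1(\tau)\|\ge\varepsilon|\tau|/2$.

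On the window $\mathcal W=[-1-\tau_0,1+\tau_0]$, set
$$\gamma^1(t)=x^\circ+Hz(\max\{t-1,0\}),\qquad\gamma^2(t)=x^\circ+Hz(\min\{t+1,0\}).$$
The path $y^1(t)=z(\max\{t-1,0\})+\min\{t-1,0\}\varepsilon e$ has derivative $v(\gamma^1)$. Also $\gamma^1_i=\nabla G_i(y^1_i)$, where $G_i$ is $\langle x_i^\circ,\cdot\rangle$ plus half the squared $H_i$-distance to a convex set. This set is the ray $(-\infty,0]e$ for $i=1$ and $\{0\}$ otherwise. The same argument applies to $\gamma^2$ with the opposite ray. Therefore
$$B_i[\gamma^l](s,t)\ge c\|\gamma_i^l(t)-\gamma_i^l(s)\|^2\qquad(s,t\in\mathcal W,\ l=1,2).\tag{3}$$

### D. Closing the trajectory

Continue $\gamma^1$ and $\gamma^2$ smoothly beyond $\mathcal W$ to balanced paths. Let $\gamma^3$ be a smooth balanced path, supported away from $\mathcal W$, that traces $p$ on some unit interval. Choose $T>2|\mathcal W|$ so large that all three paths are supported in $(-T/2,T/2)$, and regard them as paths on $\mathbb T=\mathbb R/T\mathbb Z$.

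Let $I=\mathbb T\setminus\mathcal W$. A *free loop* is a smooth balanced path with compact support in $I$. Put $E[\gamma]=\int_{\mathbb T}E(\gamma)\,dt$. On the compact set
$$P=\{(s,\tau)\in\mathbb T\times[-T/2,T/2]:\ s\in\bar I\text{ or }s+\tau\in\bar I\},$$
define
$$R_i[\gamma](s,\tau)=\tau^{-2}B_i[\gamma](s,s+\tau),\qquad R_i[\gamma](s,0)=\tfrac12\langle\dot\gamma_i(s),v_i(\gamma(s))\rangle .$$
These functions are continuous on $P$ for $\gamma^1$, $\gamma^2$ and all free loops. We extend $B$, $E$ and $R$ linearly to finite formal sums $\mu=\sum_lw_l[\gamma^l]$ with positive coefficients.

**Lemma 4.** *One can add free loops with positive coefficients to $[\gamma^1]+[\gamma^2]+[\gamma^3]$ so that the resulting sum $\mu$ satisfies $E[\mu]=0$ and $R_i[\mu]>0$ on $P$ for all $i$.*

*Proof: Step 1: step paths.* Take $m$ consecutive cells of length $d$ whose union has closure in $I$. Given a balanced sequence, let $\gamma$ equal $x^a$ on the $a$th cell and $0$ elsewhere. Mollify $\gamma$ and restore balance by (2), using a fixed bump supported elsewhere in $I$. This gives free loops that converge to $\gamma$ almost everywhere, have uniformly bounded variation, and are supported in a fixed compact subset of $I$.

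Their $E$-vectors converge to $d\,(\operatorname{tr}K_i)_i$. By Lemma 2, the $E$-vectors of free loops generate a dense convex cone in $\mathbb R^N$, which must be all of $\mathbb R^N$. We can thus add free loops to $[\gamma^1]+[\gamma^2]+[\gamma^3]$ to get a sum $\mu_0$ with $E[\mu_0]=0$.

*Step 2: separation.* Suppose the lemma is false. Consider the functions $R[\mu_0+\mu]$, where $\mu$ ranges over sums of free loops with $E[\mu]=0$, including the empty sum. They form a convex set disjoint from the open cone of strictly positive elements of $C(P)^N$.

By the Hahn–Banach and Riesz theorems, there are finite nonnegative measures $\nu_i$ on $P$, not all zero, such that $\nu(R):=\sum_i\int R_i\,d\nu_i$ is nonpositive on this set. In particular,
$$\nu(R[\mu_0])\le0.\tag{4}$$
By scaling, also $\nu(R[\mu])\le0$ for every sum of free loops with $E[\mu]=0$.

Now let $\mu$ range over all sums of free loops. The convex cone of pairs $(E[\mu],\nu(R[\mu]))$ does not contain $(0,1)$. Separate it from this point. The last coefficient of the separating functional is nonnegative, and it is nonzero because $E[\mu]$ fills $\mathbb R^N$. Hence, for some $b\in\mathbb R^N$,
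$$\nu(R[\gamma])+b\cdot E[\gamma]\le0\qquad\text{for every free loop }\gamma.\tag{5}$$

We will average (5) over time shifts. Since $\int_{\mathbb T}\|\gamma(r-\theta)-\gamma(s-\theta)\|\,d\theta\le|r-s|\operatorname{Var}(\gamma)$, every bounded function $\varphi$ satisfies
$$\Big|\int\varphi(\theta)R_i[\gamma(\cdot-\theta)](s,\tau)\,d\theta\Big|\le\tfrac12\|\varphi\|_\infty\|v\|_\infty\operatorname{Var}(\gamma).\tag{6}$$
This bound justifies dominated convergence in the next two steps.

*Step 3: there is no mass on $I\times\{0\}$.* Let $\varphi\ge0$ be continuous with compact support in $I$. Apply (5) to the free loops $t\mapsto\zeta(n(t-\theta))$, integrate against $\varphi(\theta)\,d\theta$, and let $n\to\infty$. The variations of these loops do not depend on $n$, while $E$ and $B$ are $O(1/n)$. So the averaged $R_i$ tends to $0$ when $\tau\ne0$. When $\tau=0$, it tends to $\omega_i\varphi(s)/2$. We get
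$$\sum_i\omega_i\int_{\{\tau=0\}}\varphi(s)\,d\nu_i\le0 .$$
As all $\omega_i>0$, no $\nu_i$ charges $I\times\{0\}$.

*Step 4: there is no mass at other pairs with a time in $I$.* Let $\varphi$ now be a continuous probability density supported sufficiently near $0$. Apply (5) to shifts of the loops from Step 1, average, and pass to the limit. The set $\{\tau=0\}$ contributes nothing, by Step 3 and because these loops vanish near $\partial I$. For each step path we obtain
$$\sum_i\int_{\{\tau\ne0\}}\frac1{\tau^2}\int\varphi(\theta)B_i[\gamma](s-\theta,s+\tau-\theta)\,d\theta\,d\nu_i+b\cdot E[\gamma]\le0.\tag{7}$$

Regard $K_i$ as a function of two times that is constant on pairs of cells and zero elsewhere. Then
$$B_i[\gamma](s,t)=\int_s^t\big(K_i(r,r)-K_i(s,r)\big)\,dr .$$
Thus (7) is linear in $K$ and holds on all of $\mathcal K$. By Lemma 2 we may take $K_i=\omega_i\alpha\beta^\top$ with
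$$\alpha=(0,1,1,0,0,-1,-1,0),\qquad\beta=(1,1,-1,-1,-1,-1,1,1),$$
both padded with zeros. These matrices have zero trace, so the $E$ term vanishes.

View $\alpha$ and $\beta$ as step functions. Let $q$ be the primitive of $\beta$ that vanishes outside the cells, and let $\psi(q)=\max\{|q|-d,0\}$. Then $\alpha=\psi'(q)$ almost everywhere. So $B_i=\omega_i\Delta$ for almost every $s$, where
$$\Delta(s,t)=\psi(q(t))-\psi(q(s))-\alpha(s)\big(q(t)-q(s)\big)\ge0$$
by convexity. If $s$ is inside the second cell and $t$ is outside all cells, then $\Delta=d>0$. With the roles reversed, $\Delta=\psi(q(t))>0$.

Given two distinct times, at least one in $I$, place short cells so that this time is inside the second cell and the other is outside the closure of all cells. Take $\varphi$ with small support. The integrand in (7) is then nonnegative everywhere and positive near the given pair. So that pair is outside the support of every $\nu_i$.

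*Step 5: contradiction.* The measures are now concentrated on pairs with $s,s+\tau\in\mathcal W$, at least one of which is an endpoint of $\mathcal W$. The interval between them lies in $\mathcal W$, because $T>2|\mathcal W|$. Free loops contribute nothing to $R[\mu_0]$ there.

For $\tau\ne0$, inequality (3) and the strict monotonicity of $\|z_i\|$ give $R_i[\mu_0]>0$. For $\tau=0$, we have $R_i[\mu_0]=\frac12\langle H_i\dot z_i,\dot z_i\rangle(\pm\tau_0)>0$. Hence $\nu(R[\mu_0])>0$, contradicting (4). ∎

Normalize the sum from Lemma 4 to $\mu=\sum_{l=1}^kw_l[\gamma^l]$ with $\sum_lw_l=1$. Note that $w_1=w_2$. From here on we work in $\mathcal G^w$. Set
$$x(t)=(\gamma^l(t))_l,\qquad y(t)=\int_0^tv(x(r))\,dr,\qquad\bar g_i(t)=\int_0^t\langle x_i,\dot y_i\rangle\,dr .$$
All three are $T$-periodic, because the paths are balanced and $E[\mu]=0$. Since $x$ is Lipschitz, Lemma 4 and (3) give $L>0$ such that, for all $s,t$,
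$$B_i[\mu](s,t)=\bar g_i(t)-\bar g_i(s)-\langle x_i(s),y_i(t)-y_i(s)\rangle\ge\frac{\|x_i(t)-x_i(s)\|^2}{2L}.\tag{8}$$

This is the interpolation condition of [18], [19]. Explicitly, let $g_i$ be the conjugate of the finite, $1/L$-strongly convex function
$$q\mapsto\sup_s\Big\{\langle y_i(s),q\rangle-\bar g_i(s)+\frac{\|q-x_i(s)\|^2}{2L}\Big\}.$$
By (8), at $q=x_i(t)$ the supremum is attained at $s=t$, so $y_i(t)$ is a subgradient there. Thus $g_i$ is convex, has an $L$-Lipschitz gradient, and satisfies
$$g_i(y_i(t))=\bar g_i(t),\qquad\nabla g_i(y_i(t))=x_i(t).$$
So $y$ is a nonconstant periodic solution of $\dot y=v(\nabla g(y))$. By uniqueness of solutions, $v(x(t))\ne0$ for all $t$.

### E. Making the orbit attract

For $|t|\le1$ we have $x(t)=x(0)$ and $y(t)=t\bar v$, where $\bar v=(\varepsilon e,\varepsilon e,0,\dots,0)$. Put
$$S_i=y_i([-1,1]),\qquad f_i=g_i-\langle x_i(0),\cdot\rangle .$$
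The set $S_1$ is a segment, and $S_i=\{0\}$ for $i\ne1$. The convex function $f_i$ is nonnegative and vanishes on $S_i$. Consequently
$$f_i\le\tfrac L2\operatorname{dist}(\cdot,S_i)^2,\qquad\|\nabla f_i\|\le L\operatorname{dist}(\cdot,S_i).\tag{9}$$
Also $\|\nabla f_i\|^2\le2Lf_i$, so $\sqrt{f_i}$ is Lipschitz. Along the orbit,
$$f_i(y_i(t))\ge c\operatorname{dist}(y_i(t),S_i)^2,\qquad f_i(y_i(t))>0\ \text{ for }t\in\mathbb T\setminus[-1,1].\tag{10}$$
Indeed, $f_i(y_i(t))=B_i[\mu](0,t)$, which is bounded away from zero on $\bar I$. For $1<t\le1+\tau_0$, it is at least $c\|z_i(t-1)\|^2$ by (3), while $\|y_i(t)-y_i(1)\|\le C\|z_i(t-1)\|$. The other side of the window is symmetric.

Let $\Sigma=y([-\frac12,\frac12])$. A *lap* will be a time interval $[s_0,T]$ with $|s_0|\le\frac12$.

**Lemma 5.** *There are $0<\rho'<\rho$ such that, for all small $\delta>0$, some $C^\infty$ regularizers have the following properties.*

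*(i) $Q(y')=x(t)+O(\delta)$ whenever $\|y'-y(t)\|\le\rho\delta$.*

*(ii) Suppose that a continuous path $\tilde y$ on a lap satisfies*
$$\tilde y(t)=\tilde y(s_0)+\int_{s_0}^tv(Q(\tilde y))\,dr+\xi(t),\qquad\|\xi\|_\infty\le\delta^2,$$
*and $\|\tilde y(s_0)-y(s_0)\|\le\rho'\delta$. Then $\|\tilde y(t)-y(t)\|<\rho\delta$ throughout the lap, and $\operatorname{dist}(\tilde y(T),\Sigma)\le\rho'\delta/2$.*

*Proof: Step 1: a linear contraction.* We use the Fisher–Fuller theorem [20], [21]: if all leading principal minors of a real matrix $-B$ are positive, then $BD$ is Hurwitz for some positive diagonal $D$.

Let $A=Dv(x(0))=\operatorname{diag}(J^\circ,J^\circ,J,\dots,J)$, with blocks indexed by contexts. Replace the first two contexts by their normalized sum and difference. Since $w_1=w_2$, this is an orthogonal change of coordinates for each player, and it leaves $A$ unchanged. Apply the theorem to every block except the sum block. In that block, apply it to $J^\circ$ with coordinate $e$ deleted, and give $e$ the diagonal entry zero.

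We obtain a positive semidefinite $D=\operatorname{diag}(D_1,\dots,D_N)$, now with blocks indexed by players, whose kernel is $\mathbb R\bar v$. The matrix $AD$ has a simple zero eigenvalue, and its other eigenvalues have negative real part. So $e^{tAD}$ converges to a projection $\Pi$ onto $\mathbb R\bar v$.

Put $C_0=\sup_{t\ge0}\|e^{tAD}\|$ and $C_1=\exp(TL\operatorname{Lip}(v))$. Multiplying $D$ by a large constant changes neither number. We may therefore assume that
$$D_i\succeq2L\ \text{ on }(\ker D_i)^\perp,\qquad\|e^{tAD}-\Pi\|\le\frac1{4C_0C_1}\ \text{ for }t\ge\tfrac12.\tag{11}$$
Write $|q|_i=\langle D_iq,q\rangle^{1/2}$. Choose $\rho$ with $2\rho|q|_i\le\|q\|$ for all $i$ and $q$, and set $\rho'=\rho/(2C_0^2C_1)$. All constants below are independent of $\delta$.

*Step 2: the regularizers.* Let $\Psi(r)=r^2/2$ on $[0,1]$ and $\Psi(r)=r-\frac12$ for $r\ge1$. Define the convex functions
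$$\psi_i(q)=\delta^2\Psi(|q|_i/\delta),\qquad g_i^\delta=\langle x_i(0),\cdot\rangle+\max\{f_i,\psi_i\}.$$
Then $\psi_i\le C\delta\operatorname{dist}(\cdot,S_i)$ and $\|\nabla\psi_i\|\le C\delta$. By (10), we can choose $\vartheta=\vartheta(\delta)\to0$ with $\vartheta\ge\sqrt\delta$ such that $f_i(y_i(t))\ge\sqrt\delta$ whenever $1+\vartheta\le|t|\le T/2$.

Let $\|q-y_i(t)\|\le2\rho\delta$ with $|t|\le T/2$, and let $\delta$ be small.

- If $|t|\ge1+\vartheta$, then $f_i(q)\ge\sqrt\delta-O(\delta)>\psi_i(q)$. So $g_i^\delta=g_i$ at $q$.
- If $|t|\le1-\vartheta$, then $|q|_i\le\delta$, and the projection of $q$ on $\ker D_i$ lies in $S_i$. By (9) and (11), $\psi_i(q)=\frac12|q|_i^2\ge f_i(q)$.
- For any $t$, all subgradients of $g_i^\delta$ at $q$ equal $x_i(t)+O(\delta)$. This is clear if $f_i(q)>\psi_i(q)$. Otherwise, put $d=\operatorname{dist}(q,S_i)$. By (10) and the Lipschitz property of $\sqrt{f_i}$,
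$$cd-C\delta\le\sqrt{f_i(q)}\le\sqrt{C\delta d}.$$
So $d=O(\delta)$. Hence $\nabla f_i(q)$, $\nabla\psi_i(q)$ and $x_i(t)-x_i(0)=\nabla f_i(y_i(t))$ are all $O(\delta)$.

Mollify $g_i^\delta$ at radius $\delta^2$ and add $\delta^2\|\cdot\|^2/2$. The result $\tilde g_i$ is smooth and strongly convex. Its conjugate is finite and smooth with positive definite Hessian, so it restricts to a regularizer $h_i$ on $\mathcal X_i^k$. Its mirror map equals $\nabla\tilde g_i$ wherever the latter lies in $\mathcal X_i^k$.

Since $x(t)$ is interior, the third observation gives (i). For $\|u\|\le\rho\delta$, the quantity $F(t,u)=v(Q(y(t)+u))-\dot y(t)$ then satisfies
$$\begin{aligned}F(t,u)&=ADu+O(\delta^2)&&\text{if }|t|\le1-\vartheta,\\ \|F(t,u)\|&\le L\operatorname{Lip}(v)\|u\|+O(\delta^2)&&\text{if }1+\vartheta\le|t|\le T/2,\\ F(t,u)&=O(\delta)&&\text{for all }t.\end{aligned}\tag{12}$$

*Step 3: one lap.* Let $u=\tilde y-y$, and argue up to the first time at which $\|u\|=\rho\delta$. Apply variation of constants or Gronwall's inequality to $u-\xi$, using (12) and periodicity.

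On $[s_0,1-\vartheta]$ we get $\|u\|\le C_0\rho'\delta+o(\delta)$. On each of the two transition intervals of length $2\vartheta$, the change in $u$ is $O(\vartheta\delta+\delta^2)=o(\delta)$. Between them, $\|u\|$ grows by a factor of at most $C_1$, up to an error $O(\delta^2)$. Thus
$$\|u\|\le C_0C_1\rho'\delta+o(\delta)\qquad\text{up to time }t_1=T-1+\vartheta.$$
On $[t_1,T]$ we have $u(t)=e^{(t-t_1)AD}u(t_1)+o(\delta)$. So $\|u\|\le\rho\delta/2+o(\delta)$ throughout, and the exit time is never reached.

By (11), $u(T)$ is within $\rho'\delta/4+o(\delta)$ of $\Pi u(t_1)$. This vector is an $O(\delta)$ multiple of $\bar v$, so it belongs to $\Sigma$. Since $y(T)=0$, assertion (ii) follows. ∎

### F. Completion of the proofs

*Proof of Theorem 2:* Let $\mathcal C$ be the image under $Q$ of the closed $\rho\delta$-neighborhood of $y(\mathbb T)$. By Lemma 5(i), we can fix $\delta$ so small that $\mathcal C$ is interior, $v$ does not vanish on $\mathcal C$, and the error in context 3 is less than $\epsilon$. Put
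$$U=\{\operatorname{dist}(\cdot,\Sigma)<\rho'\delta\}\ni0,\qquad U'=\{\operatorname{dist}(\cdot,\Sigma)\le\rho'\delta/2\}.$$
By Lemma 5(ii) with $\xi=0$, a solution starting in $U$ follows the orbit for one lap and arrives in $U'\subset U$. Iterating shows that its actions stay in $\mathcal C$, and that context 3 retraces $p$ in every lap.

Let $\phi_t$ be the flow of (DA). The set $O=\bigcup_{t\ge0}\phi_t(U)$ is open and forward invariant. Its image $\phi_{T+1}(O)$ lies in the compact set $\bigcup_{0\le t\le T+1}\phi_t(U')\subset O$. Hence $\bigcap_{t\ge0}\phi_t(O)$ is an attractor that attracts $O$. It is mapped into $\mathcal C$ by $Q$, so it is spurious. ∎

*Proof of Corollary 1:* Take $\theta>0$ and initial weights proportional to $a_i(q)e^{-\theta h_i(q)}$, with arbitrary factors $a_i(q)\in(\frac12,2)$. These weights form an open set. Define $\tilde y(s)=\theta^{-1}\int_0^{\theta s}v\,dt$ along the solution of (EW). Then $\tilde y'=v(\hat Q(\tilde y))$, where $\hat Q_i(y_i)$ is the mean of $q\in\mathcal P_i$ under weights proportional to
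$$a_i(q)\exp\big(\theta[\langle y_i,q\rangle-h_i(q)]\big).$$
The mean of the bracket is at least its maximum over the menu minus $\theta^{-1}\log(4|\mathcal P_i|)$. If the menu is an $r$-net, Jensen's inequality and strong convexity give, uniformly on bounded sets,
$$\|\hat Q_i-Q_i\|^2\le C\big(r+\theta^{-1}\log(4|\mathcal P_i|)\big).$$
A path that starts in $U$ stays in a fixed bounded set during a lap, because $v$ is bounded. For small $r$ and then large $\theta$, Lemma 5(ii) therefore applies in every lap, with $\xi=\int[v(\hat Q(\tilde y))-v(Q(\tilde y))]\,ds$. The actions stay as close to $\mathcal C$ as we wish, and so they stay away from all Nash equilibria. ∎

## Appendix B. Stochastic analysis

*Proof of Theorem 3:* Consider $\tilde y=\eta Y$ in the clock $s=\int_0^t\eta(r)\,dr$, which tends to infinity. Then $\tilde y(0)=0$ and
$$d\tilde y=v(Q(\tilde y))\,ds+\frac{\dot\eta}{\eta^2}\,\tilde y\,ds+dM,\qquad dM=\eta\,\sigma\,dW .$$
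At clock time $s=n$, the sensitivity equals
$$\eta_n=\big(t_0^{1-\beta}+(1-\beta)n\big)^{-\beta/(1-\beta)} .$$
Since $\eta^2dt=\eta\,ds$ and $\sigma$ is bounded, each component of $M$ has quadratic variation at most $C\eta_n$ over $[n,n+1]$.

Let $\mathcal E$ be the event that the oscillation of $M$ over every such interval is at most $\delta^2/(2T+6)$, with $\delta$ as fixed in the proof of Theorem 2. The exponential martingale inequality [23] gives constants independent of $t_0$ such that
$$1-\mathbb P(\mathcal E)\le C\sum_{n\ge0}e^{-c/\eta_n}.$$
The series converges, and it tends to zero as $t_0\to\infty$ by dominated convergence.

On $\mathcal E$, the oscillation of $M$ over any clock interval of length at most $T+1$ is at most $\delta^2/2$. Moreover, $|\dot\eta/\eta^2|\le\beta t_0^{\beta-1}$. If $t_0\ge1$ and $\tilde y$ starts such an interval in $U$, Gronwall's inequality bounds $\tilde y$ on that interval by a constant independent of $t_0$. For large $t_0$, the integral of $(\dot\eta/\eta^2)\tilde y$ over any part of the interval is thus also at most $\delta^2/2$ in norm.

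Lemma 5(ii) now applies pathwise, lap after lap, starting from $0\in U$. Hence $X(t)=Q(\eta(t)Y(t))\in\mathcal C$ for all $t\ge0$ on $\mathcal E$. ∎
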